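# Online Learning with Arbitrated Experts: One Cost versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbitration makes any expert satisfy finite-horizon cost constraints by substituting a costless action when the budget runs low. We ask whether a learnable class of experts is still learnable after its members are arbitrated. When the constraints overlap, the answer depends on the number of costs. With one cost, learnability is preserved, and we determine the minimax regret of essentially every class up to a factor of $\sqrt{\log T}$. For Lipschitz policies of $p$ variables, it is exactly of order $T^{1-1/(2p+2)}$. With two costs, arbitration can iterate a chaotic map, and even the fixed mixtures of two actions force linear regret. On a finite context set, a class then remains learnable if and only if it has upper box dimension zero.

## Introduction

Kveton *et al.* (2008) showed how to follow the best of several experts while limiting the cost incurred in windows of $\tau$ steps. Their experts are made feasible by *arbitration*: a cheap fallback action overrides an expert that is in danger of exceeding the budget. Their pool of experts is finite. In applications, however, it is drawn from a continuum, such as all mixtures of a few actions or all smooth maps from the workload to an action.

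Can we compete with the best arbitrated member of the whole continuum? The difficulty is that arbitration gives an expert memory. An override changes the remaining budget, which changes later overrides. If the windows overlap, this effect need not die out, and two nearly identical experts may end up acting very differently.

We give two answers. With a single cost, differences between experts accumulate additively. The minimax regret is then about $\sqrt{Tk_T}$, where $k_T$ is a fixed point of the sequential fat-shattering dimension of the *original* class (Proposition 5). With two costs, differences can grow exponentially, and every nontrivial convex class has linear regret (Proposition 7). The lower bounds assume only one thing about the class: there is a context in which no expert uses the fallback action voluntarily. The upper bounds are attained by a deterministic learner that violates no constraint.

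After stating the problem and reviewing related work, we describe this learner. We then treat non-overlapping constraints, one cost, and two costs, and finish with the rates for two concrete classes.

## Arbitration under window constraints

At each step $t\le T$, the learner observes a context $x_t\in\mathcal X$ and plays
$$\theta_t\in\mathcal A=\{a\in\mathbb R_+^K:|a|\le1\},$$
where $|\cdot|$ is the $\ell_1$ norm. The coordinates are the weights of $K$ ordinary actions. The remaining weight goes to the arbitrating action, which has no reward and no cost. The learner then observes a reward vector $r_t$ and $m$ cost vectors $c_t^1,\dots,c_t^m$, all in $[0,1]^K$.

The horizon $T$ and a family of *windows* covering all steps are known. A window $W$ is an interval of at most $\tau$ steps, truncated at $T$, with a budget $B_W\ge0$. The constraints are
$$\sum_{s\in W}c_s^i\cdot\theta_s\le B_W\qquad\text{for all }W,i.$$
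The average-cost constraints of Kveton *et al.* have $m=1$ and $B_W=\tau c_0$.

The *room* left by an action sequence $\boldsymbol a$ at step $t$ is
$$h_t(\boldsymbol a)=\min_{W\ni t}\ \min_i\Big(B_W-\sum_{s\in W,\,s<t}c_s^i\cdot a_s\Big).$$
For $a\in\mathbb R^K$, let $\operatorname{clip}(a,h)=a\min\{1,h^+/|a|\}$, with $\operatorname{clip}(0,h)=0$. Radial retraction onto a ball is 2-Lipschitz in any norm, so
$$|\operatorname{clip}(a,h)-\operatorname{clip}(a',h')|\le2|a-a'|+|h-h'|.\tag{1}$$

An *expert* is a map $\xi:\mathcal X\to\mathcal A$. Its *arbitrated* version plays
$$\hat\xi_t=\operatorname{clip}\big(\xi(x_t),h_t(\hat{\boldsymbol\xi})\big).\tag{2}$$
By induction, its room stays nonnegative and it satisfies every constraint. Kveton *et al.* describe arbitration informally and ask that it be used sparingly. Rule (2) is our formalization for mixed actions. It moves just enough weight to the arbitrating action to be safe against the unseen costs of step $t$. With pure actions, binary costs and integer budgets, it overrides the expert either fully or not at all.

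The regret against a class $\Xi$ is
$$\sup_{\xi\in\Xi}\sum_{t=1}^Tr_t\cdot\hat\xi_t-\mathrm E\sum_{t=1}^Tr_t\cdot\theta_t .$$
Let $R_T$ be its minimax value over learners that never violate a constraint. Asymptotic notation may hide dependence on $\tau$ and $K$.

A *forecaster* outputs $v_t\in\mathcal A$ from $x_1,\dots,x_t$ and the costs before step $t$. A set of forecasters is an *$\varepsilon$-cover* if, for every input sequence and every $\xi\in\Xi$, one of them satisfies $|v_t-\xi(x_t)|\le\varepsilon$ for all $t\le T$. Let $N(\varepsilon)$ be the smallest size of a cover. It is at most the covering number of $\Xi$ in the supremum norm. Define $\hat N(\varepsilon)$ in the same way with $\hat\xi_t$ in place of $\xi(x_t)$.

### Existing work

For a pool of $n$ arbitrated experts, pausing for $\tau$ steps at each switch reduces the problem to learning with switching costs. This gives regret $O(\sqrt{\tau T\log n})$ (Kalai & Vempala 2005). Emek *et al.* (2020) develop such a reduction for finite sets of policies that respect inventories. Discretization does not extend these results to large classes. Even with one cost, experts at distance of order $1/T$ can behave differently after arbitration, and a Lipschitz class has entropy $\Omega(T)$ at that scale.

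The closest general theory is that of Han, Rakhlin, and Sridharan (2013) and Bhatia and Sridharan (2020). They bound the regret against stateful policies using the complexity of the class *after* the dynamics are applied. Our question is how large arbitration makes that complexity. The usual way to control it is to assume that the dynamics forget the past (Agarwal *et al.* 2019), which arbitration does not do.

Mannor and Tsitsiklis (2006) and Liakopoulos *et al.* (2019) use comparators that are feasible without intervention. Hosseini, Abbasi-Yadkori, and Vakili (2026) enforce known sliding-window constraints in stochastic linear bandits. We know of no earlier result on whether arbitration preserves learnability. Borrowed techniques are credited where they are used.

## Learning with arbitrated experts

We first reduce the problem to bounding $\hat N$. The learner combines an exact penalty with the chaining scheme of Gaillard and Gerchinovitz (2015) and the treatment of memory by Anava, Hazan, and Mannor (2015).

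**Proposition 1.** *For any windows, any $m$, and any integer $J\ge1$, some deterministic learner violates no constraint and has regret at most*
$$4\tau2^{-J}T+34\,\tau^{3/2}\sum_{j=1}^J2^{-j}\sqrt{T\log\hat N(2^{-j})}.$$

**Proof:** The learner forms a proposal $a_t\in\mathbb R^K$, takes a nearest point $b_t\in\mathcal A$, and plays $\theta_t=\operatorname{clip}(b_t,h_t(\boldsymbol\theta))$. It therefore violates no constraint. Define
$$f_t(\boldsymbol a)=r_t\cdot a_t-\big(|a_t|-h_t(\boldsymbol a)\big)^+-(\tau+1)\operatorname{dist}(a_t,\mathcal A).$$
This function is concave. It is $G$-Lipschitz with respect to $\max_{t-\tau<s\le t}|a_s|$, where $G=4\tau$. Moreover, $f_t(\hat{\boldsymbol\xi})=r_t\cdot\hat\xi_t$.

Since $\theta_s\le b_s$ coordinatewise, we have $h_t(\boldsymbol\theta)\ge h_t(\boldsymbol b)$. Hence
$$|b_t-\theta_t|\le\big(|b_t|-h_t(\boldsymbol b)\big)^+\le\big(|a_t|-h_t(\boldsymbol a)\big)^++\sum_{t-\tau<s\le t}|a_s-b_s|.$$
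Also $r_t\cdot\theta_t\ge r_t\cdot a_t-|a_t-b_t|-|b_t-\theta_t|$. Summing gives $\sum_tr_t\cdot\theta_t\ge\sum_tf_t(\boldsymbol a)$, so it suffices to bound the regret of the proposals for the functions $f_t$.

Let $\mathcal V_j$ be a smallest $2^{-j}$-cover of the arbitrated class, and let $\mathcal V_0=\{0\}$. Put $\rho_j=3\cdot2^{-j}$ and
$$\mathcal D_j=\{\operatorname{clip}(v-v',\rho_j):v\in\mathcal V_j,\ v'\in\mathcal V_{j-1}\},$$
where the clipping is applied at every step. By telescoping, each $\hat{\boldsymbol\xi}$ is within $2^{-J}$ at all steps of some sum $d^1+\dots+d^J$ with $d^j\in\mathcal D_j$.

The learner keeps a distribution $w_t^j$ on each $\mathcal D_j$, initially uniform. Let
$$\bar a_s^{\,t}=\sum_j\sum_{d\in\mathcal D_j}w_t^j(d)\,d_s,$$
and propose $a_t=\bar a_t^{\,t}$. After step $t$, take a supergradient $\nabla_t$ of $f_t$ at $\bar{\boldsymbol a}^t$ and update
$$w_{t+1}^j(d)\propto w_t^j(d)\exp\big[\eta_j\nabla_t(d)/(G\rho_j)\big].$$
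The gains $\nabla_t(d)/(G\rho_j)$ lie in $[-1,1]$. For such gains, exponential weights has regret at most $\log|\mathcal D_j|/\eta_j+\eta_jT/2$ (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). By concavity,
$$\sum_t\big(f_t(\hat{\boldsymbol\xi})-f_t(\bar{\boldsymbol a}^t)\big)\le G2^{-J}T+G\sum_j\rho_j\Big(\frac{\log|\mathcal D_j|}{\eta_j}+\frac{\eta_jT}2\Big).$$

One update moves $w^j$ by at most $\eta_j$ in $\ell_1$. Indeed, the speed of an exponential tilt is the mean absolute deviation of the gain, which is at most 1. Therefore
$$f_t(\bar{\boldsymbol a}^t)-f_t(\boldsymbol a)\le G(\tau-1)\sum_j\rho_j\eta_j.$$
Add the two bounds, choose $\eta_j=\sqrt{\log|\mathcal D_j|/(\tau T)}$, and use $|\mathcal D_j|\le\hat N(2^{-j})^2$. Levels with a single element contribute nothing. ■

### Non-overlapping constraints

If the windows are disjoint, arbitration starts afresh in each of them.

**Proposition 2.** *For any $m$, disjoint windows give $\hat N(2^\tau\varepsilon)\le N(\varepsilon)$. Arbitrary windows give $\hat N(2^T\varepsilon)\le N(\varepsilon)$.*

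**Proof:** Arbitrate every member of an $\varepsilon$-cover. If $v$ approximates $\xi$, then (1) shows that the errors $e_t=|\hat v_t-\hat\xi_t|$ satisfy $e_t\le2\varepsilon+\sum_se_s$. The sum is over earlier steps that share a window with $t$. Induction gives $e_t\le2^t\varepsilon$. For disjoint windows, the induction restarts in each window. ■

Thus, without overlap, arbitration changes the scale of a cover by a constant, and the usual chaining rates survive.

### Overlapping constraints with one cost

With one cost, the factor $2^T$ is far too pessimistic. Cumulative spending obeys a monotone recursion, as it does in window flow control (Le Boudec & Thiran 2001).

**Proposition 3.** *Let $m=1$. For any windows and any $\varepsilon>0$,*
$$R_T\le C\tau^2\Big(\sqrt{T\log N(\varepsilon)}+T\sqrt\varepsilon\Big),$$
*where $C$ is an absolute constant.*

**Proof:** Let $Y_t=\sum_{s\le t}c_s\cdot\hat\xi_s$, with $Y_t=0$ for $t\le0$. Put
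$$M_t(Y)=\min_{W\ni t}\big(B_W+Y_{\min W-1}\big).$$
The room equals $M_t(Y)-Y_{t-1}$. Hence $Y_t=\Phi_t(Y,\xi(x_t))$, where
$$\Phi_t(Y,a)=Y_{t-1}+c_t\cdot\operatorname{clip}\big(a,M_t(Y)-Y_{t-1}\big).$$

For $a\in\mathcal A$, the function $\psi(h)=c_t\cdot\operatorname{clip}(a,h)$ is nondecreasing and 1-Lipschitz. So $y+\psi(M-y)$ is nondecreasing in both $y$ and $M$. It follows that $\Phi_t$ is nondecreasing in $Y_{t-\tau},\dots,Y_{t-1}$. Adding a constant to all these arguments adds the same constant to $\Phi_t$. These two properties imply nonexpansiveness, as observed by Crandall and Tartar (1980). Together with (1), they give
$$|\Phi_t(Y,a)-\Phi_t(Z,a')|\le\max_{t-\tau\le s<t}|Y_s-Z_s|+2|a-a'|\tag{3}$$
for all real sequences $Y,Z$ and all $a,a'\in\mathcal A$.

We now simulate the expert and correct the drift occasionally, as in delta modulation. Fix $\delta\ge12\varepsilon$, and let $n=\lfloor\delta/(12\varepsilon)\rfloor\ge\delta/(24\varepsilon)$. A new forecaster is specified by a member $v$ of an $\varepsilon$-cover and a string of signs. It stores $Z_{t-\tau},\dots,Z_{t-1}$, initially zero. It outputs $\operatorname{clip}(v_t,M_t(Z)-Z_{t-1})$, and sets $Z_t=\Phi_t(Z,v_t)$ once $c_t$ is known. After every $n$ steps, it adds $\pm\delta/6$ to each stored value, as the next $\tau$ signs dictate.

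Suppose that $v$ approximates $\xi$ and that the stored errors are at most $\delta/6$ at the start of a block of $n$ steps. By (3), they stay at most $\delta/6+2\varepsilon n\le\delta/3$ during the block. The right signs then reduce them to at most $\delta/6$ again. By (1), every output is within $2\varepsilon+2\delta/3\le\delta$ of $\hat\xi_t$. At most $\tau T/n$ signs are used, so
$$\log\hat N(\delta)\le\log N(\varepsilon)+24\tau\varepsilon T/\delta.\tag{4}$$

If $\varepsilon>1/24$, the claim follows from $R_T\le T$. Otherwise, apply Proposition 1 with the largest $J$ such that $2^{-J}\ge12\varepsilon$. Then $2^{-J}T\le24\varepsilon T$, and (4) bounds the sum in Proposition 1 by
$$\sqrt{T\log N(\varepsilon)}+T\sqrt{24\tau\varepsilon}\sum_{j\ge1}2^{-j/2}.\qquad■$$

In an unconstrained problem, approximating the experts to within $\varepsilon$ costs $T\varepsilon$. Here it costs $T\sqrt\varepsilon$. We show next that this loss is unavoidable.

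### A matching lower bound

A class is *anchored* if there is a context $x^*$ with $|\xi(x^*)|=1$ for all $\xi\in\Xi$. This is automatic when the experts use only ordinary actions. Some such condition is needed, because experts that always propose tiny actions are never arbitrated.

We call the windows *triply overlapping* if they share a budget $B\ge5$ and admit a sequence of *slots* $S_0<S_1<\cdots$ with the following properties. The slots are disjoint intervals of $\ell=\lceil B\rceil$ steps, and $S_0$ starts at step 1. Any three consecutive slots lie in a common window, and no window meets four slots. There are two main examples.

- Windows of length $\tau$ start every $\kappa\ge B$ steps, and $\tau/\kappa\ge3$ is an integer. Divide time into blocks of $\kappa$ steps, and put a slot at the start of the first three of every $\tau/\kappa$ blocks. The overlapping constraints in the experiments of Kveton *et al.* have this form, with $\tau=640$, $\kappa=64$ and $B=19.2$.
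- Every interval of $\tau$ steps is a window, and $B\le\tau/7$. Start a slot every $\Delta=\lfloor(\tau-\ell)/2\rfloor$ steps. Since $\tau\ge5\ell+1$, we have $2\Delta+\ell\le\tau\le3\Delta-\ell+1$, as required.

The first $2n$ slots end by step $n\tau$. In our constructions, every unspecified step has context $x^*$ and zero costs and rewards. A cost or reward given as a number applies to all $K$ actions. Nothing is spent outside the slots. Therefore, within a slot, *the remaining budget for a cost is $B$ minus the spending in that slot so far and in the two preceding slots*.

A *fill* is a slot in which one cost equals 1 at every step. An arbitrated expert spends exactly its remaining budget for that cost during a fill, provided that it spent nothing on any other cost in the two preceding slots.

A *test* is a set of steps taken from two of three consecutive slots. The same cost equals 1 at all these steps, and each reward has conditional mean $1/2$ given the past. The expected reward of any learner in a test is half its expected spending there. That spending is at most $\tau$, and it is at most $B$ if a window containing the test is not violated.

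Suppose that there are $n$ tests in distinct slots and no other rewards. No window contains two tests. Hence a learner that violates $V$ constraints satisfies
$$\mathrm E\sum_tr_t\cdot\theta_t\le nB/2+\tau\,\mathrm EV.\tag{5}$$

Write $\xi^{(j)}(x)$ for the $j$th coordinate of $\xi(x)$. Consider a complete binary tree whose internal nodes carry labels $(x,j,\mu)$. It is *$\varepsilon$-shattered* if every path from the root to a leaf is realized by an expert. This means that $\xi^{(j)}(x)\ge\mu+\varepsilon/2$ wherever the path turns up, and $\xi^{(j)}(x)\le\mu-\varepsilon/2$ wherever it turns down. The *sequential fat-shattering dimension* $\operatorname{fat}_\varepsilon$ is the largest depth of such a tree (Rakhlin, Sridharan, & Tewari 2015).

**Proposition 4.** *Let $m=1$, let the windows be triply overlapping, and let $\Xi$ be anchored. Suppose that $\operatorname{fat}_\varepsilon\ge k\ge1$ and $T\ge30\tau k/\varepsilon$. Then for every learner there is an input sequence on which*
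$$\text{regret}+\tau\,\mathrm EV\ge\tfrac1{16}\sqrt{kT/\tau}.$$

**Proof:** Let $n=\lfloor T/(6\tau k)\rfloor$. Since $\varepsilon\le1$, we have $n\ge4/\varepsilon$ and $n\ge T/(8\tau k)$. We descend a shattered tree in $k$ epochs. Each epoch has $2n+1$ cycles of four slots, so all epochs fit in the horizon.

Let $(x,j,\mu)$ be the current node. The first cycle is empty. The next $n$ cycles amplify the difference between $\xi^{(j)}(x)$ and $\mu$. With $u_0=z_0=0$, the four slots of cycle $i$ are as follows.

1. One step has context $x$ and the $j$th unit vector as its cost. The room is $B-z_{i-1}-u_{i-1}$. The expert spends $y_i\le\xi^{(j)}(x)$, with equality if the room is at least 1.
2. A fill spends $B-u_{i-1}-y_i$.
3. One step has cost $\mu$. The room is $u_{i-1}$, so the expert spends $z_i=\mu\min\{1,u_{i-1}\}$.
4. A fill spends $u_i=u_{i-1}+y_i-z_i$.

Suppose that $\xi^{(j)}(x)\le\mu$. Then $u_{i-1}\le1$ implies $u_i\le(1-\mu)u_{i-1}+\mu\le1$, so $u_n\le1$.

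Suppose instead that $\xi^{(j)}(x)\ge\mu+\varepsilon/2$. If $u_{i-1}\le B-2$, then $y_i=\xi^{(j)}(x)$ and $u_i\ge u_{i-1}+\varepsilon/2$. Otherwise, $u_i>B-3\ge2$. Thus $u_i\ge\min\{i\varepsilon/2,2\}$, and $u_n\ge2$.

In the last $n$ cycles, the first and third slots are empty. The two fills then spend $B-u_n$ and $u_n$ in every cycle, and we make them a test. Their rewards are $1/2$, except at the second step of the second fill. There the reward is $(1+\sigma)/2$ for a fresh uniform sign $\sigma$. The weight played at this step is $\min\{1,(u_n-1)^+\}$. So the expert earns $B/2$ in the first case above and $B/2+\sigma/2$ in the second.

Let $\Sigma$ be the sum of the $n$ signs of the epoch. Turn up if $\Sigma>0$, and down otherwise. The expert that realizes the final path earns $nB/2+\Sigma^+/2$ in each epoch. Khintchine's inequality gives $\mathrm E|\Sigma|\ge\sqrt{n/2}$ (Szarek 1976). By (5), the regret plus $\tau\mathrm EV$ has mean at least $k\sqrt{n/32}\ge\frac1{16}\sqrt{kT/\tau}$. The input does not depend on the learner's actions, so some fixed choice of signs attains this bound. ■

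The two bounds meet at the fixed point
$$k_T=\max\{k\ge1:\operatorname{fat}_{k/T}\ge k\}.$$

**Proposition 5.** *Let $m=1$, let the windows be triply overlapping, and let $\Xi$ be an anchored class with at least two experts. For all sufficiently large $T$,*
$$c\sqrt{Tk_T}\le R_T\le C\sqrt{Tk_T\log T},$$
*where $c,C>0$ depend only on $\tau$ and $K$. The upper bound holds for all windows and without an anchor.*

**Proof:** If $k_T\ge30\tau$, apply Proposition 4 with $\varepsilon=k_T/T$ and $k=\lfloor k_T/(30\tau)\rfloor$. Otherwise, apply it with $k=1$ and a fixed $\varepsilon$ that separates two experts. This proves the lower bound.

For the upper bound, let $\varepsilon=(k_T+1)/T$, so that $\operatorname{fat}_\varepsilon\le k_T$. We recall the covering argument of Ben-David, Pál, and Shalev-Shwartz (2009) and Rakhlin, Sridharan, and Tewari (2015). Predict the $KT$ values $\xi^{(j)}(x_t)$ in order while maintaining a subclass $U\ni\xi$, initially $\Xi$. For each point $a$ of the grid $\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, let $U_a$ contain the members of $U$ whose current value is within $\varepsilon/2$ of $a$. Predict a point $a^*$ that maximizes $\operatorname{fat}_\varepsilon(U_a)$, counting the empty class as $-1$.

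If this prediction would err by more than $2\varepsilon$, supply the nearest grid point $a$ as advice, predict $a$, and replace $U$ by $U_a$. In this case $|a-a^*|\ge2\varepsilon$. The dimension of $U$ must drop. Otherwise, both $U_a$ and $U_{a^*}$ would have full dimension, and joining their trees with the threshold $(a+a^*)/2$ would give a deeper tree.

Advice is therefore needed at most $k_T$ times. Enumerate all possible advice, and move each predicted vector to a nearest point of $\mathcal A$, which at most doubles its error. This gives
$$N(4K\varepsilon)\le\big(1+KT(T+2)\big)^{k_T}.$$
Proposition 3 at scale $4K\varepsilon$ completes the proof. ■

If $\operatorname{fat}_\varepsilon$ is finite for every $\varepsilon>0$, the same cover at a fixed scale gives $\limsup R_T/T=O(\sqrt\varepsilon)$ for every $\varepsilon$, so $R_T=o(T)$. If it is infinite for some $\varepsilon$, then $k_T=\Omega(T)$. With one cost, the condition for learnability is thus the same as in unconstrained online regression (Rakhlin, Sridharan, & Tewari 2015). Only the rate changes.

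### Overlapping constraints with two costs

A second cost destroys the monotonicity behind (3). A small remaining budget for one cost caps many consecutive actions, and all of them can be charged to the other cost. This multiplies any difference between two experts.

Let $\lambda=\ell/(\ell+1)$ and $\gamma=B/(\ell+1)$. Define the tent map $F:[0,1]\to[0,1]$ by
$$F(u)=\min\{u/\lambda,\ (\ell+1)(1-u)\}.$$
Let $\Theta_{x,j}=\{\xi^{(j)}(x):\xi\in\Xi\}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

**Proposition 6.** *Let $m=2$, let the windows be triply overlapping, and let $\Xi$ be anchored. Fix $x$ and $j$, and put $n=\lfloor T/(5\tau)\rfloor$. For every learner there is an input sequence on which*
$$\text{regret}+\tau\,\mathrm EV\ge\frac\gamma2\,\mathrm E\sup_{u\in\Theta_{x,j}}\sum_{i=1}^n\sigma_iF^i(u).\tag{6}$$
*The contexts and costs may be announced in advance.*

**Proof:** Call the costs P and Q. Slot $S_0$ has one step with context $x$, whose P-cost is $\gamma$ times the $j$th unit vector. The expert spends $\gamma u$ on P and nothing on Q, where $u=\xi^{(j)}(x)$. The next seven slots are as follows. The last column lists all spending in the slot.

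| Slot | Costs | Remaining (P, Q) at the start | Spending |
|---|---|---|---|
| 1 | none | | none |
| 2 | fill of P | $(B-\gamma u,\ B)$ | $B-\gamma u$ on P |
| 3 | two steps, with Q-costs $1$ and $1/\ell$ | $(\gamma u,\ B)$ | $Bu/\ell$ on Q |
| 4 | none | | none |
| 5 | fill of Q | $(B,\ B-Bu/\ell)$ | $B-Bu/\ell$ on Q |
| 6 | $\ell$ steps with P-cost 1 | $(B,\ Bu/\ell)$ | $Bu$ on P |
| 7 | one step with Q-cost 1 | $(B-Bu,\ Bu/\ell)$ | $\gamma F(u)$ on Q |

In slot 3, the budget of P caps both actions at $\gamma u<1$, and $(1+1/\ell)\gamma u=Bu/\ell$. In slot 6, the budget of Q caps each action at $Bu/\ell\le1$, and the total $Bu$ fits in the budget of P. In slot 7, the action has weight $\min\{Bu/\ell,B-Bu\}=\gamma F(u)$.

Slot 7 now plays the role of slot 0, with P and Q exchanged and $u$ replaced by $F(u)$. Earlier slots no longer matter, because slot 8 is empty. Repeating the pattern, the expert plays weight $\gamma F^i(u)$ at the charged step of slot $7i$. It spends $B-\gamma F^i(u)$ on the same cost in the fill of slot $7i+2$.

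For $i=1,\dots,n$, make this step and this fill a test. The reward is $(1+\sigma_i)/2$ at the step and $1/2$ in the fill. The $7n+3$ slots fit in the horizon when $n\ge1$. The expert earns $nB/2+\frac\gamma2\sum_i\sigma_iF^i(u)$ in total. Subtract (5) and average over the signs. ■

Chaos is known to occur in switched flow systems (Chase, Serrano, & Ramadge 1993), and iterated maps are known to give recurrent networks large VC dimension (Koiran & Sontag 1998). Proposition 6 shows that arbitration alone produces both effects.

We can now say which classes survive. Let $\mathcal N(\Theta,\varepsilon)$ be the number of intervals of length $\varepsilon$ needed to cover $\Theta$. The *upper box dimension* of $\Theta$ is $\limsup_{\varepsilon\to0}\log\mathcal N(\Theta,\varepsilon)/\log(1/\varepsilon)$.

**Proposition 7.** *Under the assumptions of Proposition 6:*

*(a) If some $\Theta_{x,j}$ contains a nontrivial interval, then $R_T=\Omega(T)$. This covers every convex class with at least two experts.*

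*(b) If some $\Theta_{x,j}$ has positive upper box dimension, then $\limsup R_T/T>0$.*

*(c) If $\mathcal X$ is finite and every $\Theta_{x,j}$ has upper box dimension zero, then $R_T=o(T)$.*

**Proof:** Let $\Theta=\Theta_{x,j}$ and $\iota(u)=\mathbf 1_{[u>\lambda]}$. Each branch of $F$ expands distances by at least $1/\lambda$. So two points with the same values $\iota(F^i(u))$ for $i=0,\dots,n$ are within $\lambda^{n+1}$ of each other. The number of words $(\iota(F^i(u)))_{i=1}^n$ with $u\in\Theta$ is therefore at least $\frac12\mathcal N(\Theta,\lambda^{n+1})$. For some $\alpha>0$, this exceeds $2^{\alpha n}$ for all large $n$ in case (a), and for infinitely many $n$ in case (b). Fix such an $n$.

Sauer's lemma states that a set of words with VC dimension $d$ has at most $\sum_{i\le d}\binom ni$ elements (Shalev-Shwartz & Ben-David 2014, Lemma 6.10). Choose $\beta\in(0,1/2)$ with binary entropy below $\alpha$. Our words then shatter at least $\beta n$ coordinates. Choosing $u$ from the signs on these coordinates alone gives
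$$\mathrm E\sup_{u\in\Theta}\sum_{i=1}^n\sigma_i\,\iota(F^i(u))\ge\beta n/2.$$

Next we smooth $\iota$. We have $F(\lambda)=1$ and $F(1)=F(0)=0$. By continuity, there is a $\zeta>0$, independent of $n$, such that an orbit that visits $(\lambda-\zeta,\lambda+\zeta)$ avoids it for the next $\lceil4/\beta\rceil$ iterations. Let $\phi(u)=\min\{1,(u-\lambda)^+/\zeta\}$. Along any orbit, $\phi$ and $\iota$ differ at no more than $\beta n/4+1$ of the $n$ indices.

The contraction lemma states that applying an $L$-Lipschitz function to each coordinate multiplies an expected supremum of this form by at most $L$ (Shalev-Shwartz & Ben-David 2014, Lemma 26.9). Since $\phi$ is $1/\zeta$-Lipschitz,
$$\mathrm E\sup_{u\in\Theta}\sum_{i=1}^n\sigma_iF^i(u)\ge\zeta(\beta n/4-1).$$
Claims (a) and (b) follow from (6).

In case (c),
$$\log N(\varepsilon)\le\sum_{x,j}\log\mathcal N(\Theta_{x,j},\varepsilon/K)=o(\log(1/\varepsilon)),$$
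uniformly in $T$. By Proposition 2, $\log\hat N(2^{-J})\le\log N(2^{-J-T})=o(T)$ for each fixed $J$. Proposition 1 gives $\limsup R_T/T\le4\tau2^{-J}$, and $J$ is arbitrary. ■

By (6), claims (a) and (b) also hold for learners that violate $o(T)$ constraints. The criterion separates classes that are equally easy without constraints. Mixtures of two actions with weights in $\{2^{-n}:n\ge1\}$ remain learnable. Those with weights in $\{1/n:n\ge1\}$, a set of dimension $1/2$, do not.

## Mixtures and Lipschitz policies

Let $K=2$ and consider experts $\xi=(\varphi,1-\varphi)$, which are always anchored. For *fixed mixtures*, $\varphi$ ranges over the constants in $[0,1]$. For *Lipschitz policies*, it ranges over the 1-Lipschitz maps from $[0,1]^p$ to $[0,1]$. Our results give the following values of $R_T$.

| Class | Disjoint windows | Triple overlap, one cost | Triple overlap, two costs |
|---|---|---|---|
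| Fixed mixtures | $O(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ | $\Theta(T)$ |
| Lipschitz, $p=1$ | $O(\sqrt T)$ | $\Theta(T^{3/4})$ | $\Theta(T)$ |
| Lipschitz, $p=2$ | $O(\sqrt T\log T)$ | $\Theta(T^{5/6})$ | $\Theta(T)$ |
| Lipschitz, $p\ge3$ | $O(T^{1-1/p})$ | $\Theta(T^{1-1/(2p+2)})$ | $\Theta(T)$ |

To verify the table, note that $N(\varepsilon)=O(1/\varepsilon)$ for mixtures, and $\log N(\varepsilon)=O(\varepsilon^{-p})$ for Lipschitz policies (Kolmogorov & Tikhomirov 1959). The rates for disjoint windows follow from Propositions 1 and 2.

With one cost, the upper bounds follow from Proposition 3 with $\varepsilon=1/T$ and $\varepsilon=T^{-1/(p+1)}$, respectively. For mixtures, binary search gives $\operatorname{fat}_\varepsilon\ge\lfloor\log_2(1/\varepsilon)\rfloor$, so $k_T=\Omega(\log T)$. For Lipschitz policies, any assignment of the values $0$ and $\varepsilon$ to a grid of spacing $\varepsilon$ extends to a member of the class. Hence $\operatorname{fat}_\varepsilon\ge\lfloor1/\varepsilon\rfloor^p$ and $k_T=\Omega(T^{p/(p+1)})$. Proposition 5 supplies the matching lower bounds. The rates for two costs are Proposition 7(a).

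The last column also matters offline. In the instance of Proposition 6, all arbitrated mixtures have the same expected reward. Yet the best one in hindsight exceeds it by $\Omega(T)$ on average. Tuning a single parameter on a recorded trace can thus overfit by a constant amount per step, however long the trace is.

## Conclusions

Arbitration makes experts feasible, but it can also enlarge their class statistically. With one cost, every learnable class remains learnable, at a rate determined by $k_T$. With two costs and triply overlapping windows, one real parameter is enough to make sublinear regret impossible.

Several questions remain. Proposition 5 has a gap of $\sqrt{\log T}$, and its dependence on $\tau$ is not optimized. Our learner enumerates covers and is inefficient for large classes. The lower bounds do not cover families in which each step lies in only two windows. Finally, with two costs and infinitely many contexts, Proposition 7 gives only a necessary condition for learnability.
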